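\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\def\ee{\mathrm{e}}

\title{Action Volatility with a Drifting Gaussian State}
\author{Claude}
\date{Autonomous unpublished manuscript}

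\begin{document}

\begin{abstract}
Agents choose between two actions in sequence, each seeing a private signal and all earlier actions. For a persistent binary state and binary signals, Huang showed that actions switch more often than the state. We study a real-valued Gaussian state that drifts at a small speed $\eps$, with payoffs linear in the state. Suppose first that signals have normal noise. An AR(1) state changes sign with frequency of order $\sqrt\eps$, but we show that actions switch with frequency of order $\eps\log(1/\eps)$. The ranking is thus reversed, although agents who saw all past signals would switch as often as the state. For a mean-square differentiable state whose correlations decay at least inversely with the lag, the expected ratio of action to state volatility is instead at least of order $\sqrt{\log(1/\eps)}$. Both results hold for a class of symmetric log-concave noises, with $\sqrt{\log(1/\eps)}$ replaced by the hazard rate at the upper $\eps$-quantile. The second requires an unbounded hazard rate. For the AR(1) state we also find the order of the long-run mistake probability.
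\end{abstract}

\maketitle

\section{Introduction}

People who learn from one another are said to be slow to abandon old practices, and also to be prone to fads. One way to assess these claims is to compare how often behavior changes with how often the best action changes. \citet{huang} made this comparison in the herding model of \citet*{mos}, in which a persistent binary state occasionally flips and signals are binary. She proved that rational agents switch actions more often than the state switches, even though information cascades keep forming.

Many fundamentals move gradually. Consider firms that choose, one after another, between two technologies. The cost advantage of one technology is a number that drifts with input prices, and the better choice changes when this number crosses zero. At such times the stakes are small and the two choices are hard to tell apart. A binary state has no counterpart to this situation, so it is natural to ask whether excess volatility survives gradual change, and how large it can be.

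We keep the sequential structure and the two actions, and let the state be a stationary Gaussian process that moves at a small speed $\eps$. An agent's payoff is her action times the state, and her signal is the state plus noise. We assume that the noise has a positive, symmetric, log-concave density, and that its hazard rate grows at most at an exponential rate. The noise enters our rates only through $\kappa$, its hazard rate at the upper $\eps$-quantile. For normal noise $\kappa$ is of order $\sqrt{\log(1/\eps)}$, and for logistic noise it is bounded.

Our first result (Theorem \ref{thm:diff}) concerns a \emph{diffusive} state, an AR(1) process with coefficient $1-\eps$. For small $\eps$, the long-run frequency of action switches lies almost surely between two constant multiples of $\eps\kappa^2$. The state changes sign with frequency of order $\sqrt\eps$, and $\kappa$ grows at most logarithmically. Hence the ratio of action volatility to state volatility tends to zero, which reverses the ranking in the binary model.

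Our second result (Theorem \ref{thm:smooth}) concerns a \emph{smooth} state, one that is differentiable in mean square and whose correlations decay at least inversely with the lag. Such a state changes sign with frequency of order $\eps$. If the hazard rate is unbounded, the expected frequency of action switches is at least of order $\eps\kappa$, so the ratio tends to infinity. Thus, with normal signals, the same agents can display either arbitrarily strong inertia or arbitrarily strong excess volatility, depending on the local regularity of the state.

The public belief is now a density, and we do not solve for it. The proofs rest on its shape just after a switch: if its standard deviation is of order $r$, then its mean is at most of order $r^2$. A switch therefore leaves society almost indifferent, and tends to be followed by a burst of further switches. We show that the relevant scale is $r\approx1/\kappa$, at which a burst contains at least of order $\kappa$ switches in expectation. The main difficulty is the upper bound in Theorem \ref{thm:diff}. Switches reveal information, information narrows the belief, and a narrower belief permits more switches. We control this feedback by balancing the Fisher information that actions create against the Fisher information that drift destroys.

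Finally, for the diffusive state with normal noise, we compare these agents with agents who see all past signals. In the long run the latter switch exactly as often as the state changes sign, so the inertia in Theorem \ref{thm:diff} is caused by learning from actions. It comes with many more mistakes. The long-run mistake probability is of order $1/\sqrt{\log(1/\eps)}$ when actions are public, and of order $\eps^{1/4}$ when signals are public.

\subsection*{Related Literature.}
The closest paper is \citet{huang}. We take from it the question, the measure of volatility, and the comparison with public signals. Our identity \eqref{eq:gain}, which equates the gains from switching with the depreciation of beliefs, adapts a calculation in the proof of her Proposition 3. The idea that a changing state can produce fads goes back to \citet*{bhw}, who with \citet{banerjee} introduced the herding model. \citet{hw} show in a five-period model that remembering actions but not signals can cause either inertia or impulsiveness.

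Other work on changing states mainly studies welfare. \citet*{lpv} consider a binary state and agents who sample past actions, and find inertia after the state changes. \citet*{bps} study learning from reviews when quality changes. \citet*{fst} and \citet*{dgh} study drifting Gaussian states on networks. Their agents report real-valued estimates, so updating is linear and the question of discrete switches does not arise.

With a fixed binary state, \citet{ss} characterize asymptotic learning, and \citet*{hmt} and \citet{rv} study its speed. \citet{hmt} also show that the total number of switches has an exponential tail. \citet*{kllr} show that learning of a fixed state with many values succeeds under location-shift signals whose tails are thinner than exponential. Our condition $\kappa\to\infty$ plays the same role.

Several of our tools are borrowed. Lemma \ref{lem:switch} is a quantitative relative of the overturning principle of \citet{ss}. Inequality \eqref{eq:improve} is an improvement principle in the sense of \citet{bf} and \citet*{adlo}. Lemma \ref{lem:cross} is a variant of Doob's upcrossing inequality. The information bounds use the inequality of \citet{stam} and the integration by parts behind the van Trees inequality \citep{gl}.

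\section{Model}

The state $(\theta_t)_{t\ge0}$ is a stationary Gaussian process with mean zero and variance one. A parameter $\eps\in(0,1/2)$ measures its speed. We consider two cases.
\begin{itemize}
\item The state is \emph{diffusive} if $\theta_t=\rho\theta_{t-1}+\sqrt{1-\rho^2}\,\xi_t$, where $\rho=1-\eps$ and the $\xi_t$ are independent standard normal innovations.
\item The state is \emph{smooth} if $\Cov(\theta_t,\theta_{t+j})=R(\eps j)$, where $R$ is a fixed correlation function such that $1-R(u)\sim u^2/2$ as $u\to0$ and $R(u)=O(1/u)$ as $u\to\infty$.
\end{itemize}
Examples of smooth states are given by $R(u)=\ee^{-u^2/2}$ and $R(u)=(1+|u|)\ee^{-|u|}$. By the triangle inequality, a smooth state satisfies $\E[(\theta_t-\theta_{t-1})^2]\le\eps^2$.

Agent $t=1,2,\ldots$ sees the history $h_{t-1}=(a_1,\ldots,a_{t-1})$ and a private signal $s_t=\theta_t+W_t$. She then chooses $a_t\in\{-1,+1\}$ and earns $a_t\theta_t$. For a state in $\{-1,+1\}$, this payoff would be equivalent to the usual reward for matching the state.

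The noises $W_t$ are independent of each other and of the states. They have density $g$, distribution function $G$, tail $\Gb=1-G$, and hazard rate $\lambda=g/\Gb$. We maintain the following assumption.

\begin{assumption}\label{ass}
The density $g$ is positive, symmetric and log-concave, and $\log\lambda$ is Lipschitz on $[0,\infty)$.
\end{assumption}

Log-concavity makes $\lambda$ nondecreasing. Define $z_p$ by $\Gb(z_p)=p$, and let
\[
\kappa=\kappa(\eps):=\lambda(z_\eps).
\]
Assumption \ref{ass} covers logistic noise, for which $\kappa$ is bounded. It also covers $g(z)\propto\exp(-|z/\omega|^\beta)$ for every $\beta\ge1$ and $\omega>0$, for which $\kappa$ is of order $(\log(1/\eps))^{1-1/\beta}$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $g$ and, for a smooth state, on $R$. We always take $\eps$ small enough in terms of $g$ and $R$.

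Since $\lambda'\le C\lambda=-C(\log\Gb)'$ almost everywhere on $[0,\infty)$,
\begin{equation}\label{eq:hazard}
\lambda(z')-\lambda(z)\le C\log\frac{\Gb(z)}{\Gb(z')}\qquad\text{for }0\le z\le z'.
\end{equation}
It follows that $c\le\kappa\le C\log(1/\eps)$, and that
\begin{equation}\label{eq:tail}
\Gb(z)\lambda(z)^2\le C\ \text{ for }z\ge0,\qquad
\Gb(z)\lambda(z)^2\le C\eps\kappa^2\ \text{ for }z\ge z_\eps.
\end{equation}

\subsection*{Agents' Behavior.}
Agent $t$ chooses the sign of $\E[\theta_t\mid h_{t-1},s_t]$. If indifferent, she repeats $a_{t-1}$, where $a_0:=+1$. Because $g$ is log-concave, her posterior mean is continuous and nondecreasing in her signal. So there is a threshold $y_t\in[-\infty,\infty]$, determined by $h_{t-1}$, such that she switches exactly when $a_{t-1}s_t<-y_t$. Writing $S_t:=\one(a_t\ne a_{t-1})$, we have
\begin{equation}\label{eq:lik}
\Prob[S_t=1\mid h_{t-1},(\theta_u)_{u\ge0}]=\Gb(y_t+a_{t-1}\theta_t).
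\end{equation}
An infinite threshold corresponds to an information cascade.

We describe the public belief before and after the action by
\begin{align*}
\mu_t&:=\E[\theta_t\mid h_{t-1}],&\nu_t^2&:=\Var(\theta_t\mid h_{t-1}),\\
m_t&:=\E[\theta_t\mid h_t],&M_t&:=\E[\theta_t^2\mid h_t].
\end{align*}
Optimality implies $a_tm_t\ge0$. For a diffusive state, $\mu_t=\rho m_{t-1}$.

\section{State and Signal Volatility}

An agent who knew the state would choose its sign. We therefore measure the volatility of the state and of actions by
\[
\mathcal Q_\theta(n):=\frac1n\sum_{t=1}^n\one(\theta_t\theta_{t+1}<0),\qquad
\mathcal Q_a(n):=\frac1n\sum_{t=1}^n\one(a_t\ne a_{t+1}).
\]
Two centered jointly normal variables with correlation $x$ have opposite signs with probability $\arccos(x)/\pi$. Both state processes are ergodic, so $\mathcal Q_\theta(n)$ converges almost surely to a constant $q_\theta$. As $\eps\to0$,
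\begin{equation}\label{eq:qtheta}
q_\theta\sim\frac{\sqrt{2\eps}}{\pi}\ \text{ for a diffusive state},\qquad
q_\theta\sim\frac{\eps}{\pi}\ \text{ for a smooth state}.
\end{equation}
The orders differ because a diffusive path crosses zero many times whenever it comes near.

In both cases, the frequency with which signals change sign tends to $\E[2G(\theta_0)\Gb(\theta_0)]>0$ as $\eps\to0$. Signals are therefore far more volatile than the state.

\section{The Main Results}

We begin with the order of action volatility for a diffusive state.

\begin{theorem}\label{thm:diff}
Suppose the state is diffusive and Assumption \ref{ass} holds. There are $c,C,\eps_0>0$, depending only on $g$, such that for every $\eps<\eps_0$,
\[
c\,\eps\kappa^2\le\liminf_{n\to\infty}\mathcal Q_a(n)\le\limsup_{n\to\infty}\mathcal Q_a(n)\le C\,\eps\kappa^2\quad\text{almost surely.}
\]
\end{theorem}

Action volatility is thus of order $\eps$ under logistic noise, and of order $\eps\log(1/\eps)$ under normal noise. By \eqref{eq:qtheta}, its ratio to state volatility is of order $\sqrt\eps\,\kappa^2$. This tends to zero for every noise that we allow.

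Fads nevertheless persist in the following sense. Fix $\delta>0$, and count only the passages of the state from below $-\delta$ to above $\delta$, or back. Let $b_t\in\{-1,+1\}$ record the side visited last. Each passage adds at least $2\delta$ to $\sum_t(b_t-b_{t-1})\theta_t$. The terms of this sum have the same long-run expected average as $\eps b_t\theta_t$. So passages have expected frequency at most $\eps/(2\delta)$. If $\kappa\to\infty$, actions switch arbitrarily more often than the state makes reversals of any fixed size.

For a smooth state, excess volatility is unbounded even when every sign change is counted.

\begin{theorem}\label{thm:smooth}
Suppose the state is smooth, Assumption \ref{ass} holds, and $\lambda$ is unbounded. There are $c,\eps_0>0$, depending only on $g$ and $R$, such that for every $\eps<\eps_0$,
\[
\liminf_{n\to\infty}\E[\mathcal Q_a(n)]\ge c\,\eps\kappa.
\]
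In particular, $\liminf_{n}\E[\mathcal Q_a(n)]/q_\theta\to\infty$ as $\eps\to0$.
\end{theorem}

\section{Analysis}

This section states the estimates behind the two theorems and explains how they fit together. The omitted proofs are in the appendix.

We work with long-run averages of expectations. To obtain almost sure conclusions in the diffusive case, we need to allow other initial conditions there. Call a density \emph{strongly log-concave} if it is $\ee^{-\theta^2/2}$ times a log-concave function. A \emph{start} consists of such a density for $\theta_0$, with mean $m_0$, and an action $a_0$ with $a_0m_0\ge0$. For a smooth state we use only the stationary start.

Fix any sequence of starts with bounded means, any horizons $n_k\to\infty$, and a free ultrafilter on the indices $k$. Taking the limit along the ultrafilter, define
\[
\av{X_t}:=\lim_k\frac1{n_k}\sum_{t=1}^{n_k}\E^{(k)}[X_t],
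\]
where $\E^{(k)}$ is the expectation under the $k$-th start. For an event, $\av{\cdot}$ denotes the average of its indicator.

On sequences with bounded expectations, $\av\cdot$ is linear, monotone, and invariant under time shifts. If $X_t$ is a fixed function of polynomial growth of $(\theta_t,\ldots,\theta_{t+j})$, then $\av{X_t}$ is its stationary expectation. Indeed, a diffusive $\theta_t$ is $\rho^t\theta_0$ plus an independent $N(0,1-\rho^{2t})$ variable. None of our constants depends on the choices made in defining $\av\cdot$.

The switching frequency, the mistake probability and the payoff loss are
\[
V:=\av{S_t},\qquad \mathcal E:=\av{a_t\theta_t<0},\qquad\mathcal L:=\av{|\theta_t|-a_t\theta_t}.
\]

\subsection{Belief Dynamics}

Let $p_t:=\Prob[S_t=1\mid h_{t-1}]$. Let $\zeta_t$ be the derivative in $\theta_t$ of the log-likelihood of $a_t$ given by \eqref{eq:lik}, with $\zeta_t=0$ in a cascade. The Fisher information in the action, and its long-run average, are
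\[
i_t:=\E[\zeta_t^2\mid h_{t-1}],\qquad D:=\av{i_t}.
\]
When $y_t$ is finite, let $r_t$ be the posterior standard deviation of $\theta_t$ for an agent whose signal lies exactly at the threshold. We call $r_t$ the \emph{scale} of period $t$.

\begin{lemma}\label{lem:switch}
For either kind of state, there is a constant $c_*>0$ with the following property. Call period $t$ \emph{ordinary} if $a_{t-1}\mu_t>-c_*\nu_t^2$. In an ordinary period, $y_t\ge-C$. If in addition $y_t<\infty$, then $r_t\le1$ and the following hold.
\begin{enumerate}[(i)]
\item If $S_t=1$, then $|m_t|\le Cr_t^2$ and $cr_t^2\le M_t\le Cr_t^2$. Moreover, the events $\{\theta_t>cr_t\}$ and $\{\theta_t<-cr_t\}$ each have probability at least $c$ given $h_t$.
\item If $S_t=1$, then $|m_t-\mu_t|\ge c\,r_t^2\min\{\lambda(y_t),1/r_t\}$.
\item $p_t\le C\,\Gb(y_t)$ and $i_t\le C\,p_t\lambda(y_t)^2$.
\end{enumerate}
\end{lemma}

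For a diffusive state every period is ordinary, since $a_{t-1}\mu_t=\rho|m_{t-1}|$. Part (i) says that a switch at a small scale leaves society nearly indifferent. Parts (ii) and (iii) say that a switch against a high threshold may be very informative, but must then move the public mean a long way.

Next, let $\Gamma_t:=(a_t-a_{t-1})m_t=2|m_t|S_t$ be agent $t$'s expected gain over imitation, given $h_t$. By shift invariance,
\begin{equation}\label{eq:gain}
\av{\Gamma_t}=-\av{a_{t-1}(\theta_t-\theta_{t-1})}\le\eps.
\end{equation}
For a diffusive state, the middle term equals $\eps\av{a_t\theta_t}$. For a smooth state, the inequality follows from the bound on the increments.

Agent $t$ could instead switch exactly when $a_{t-1}s_t<-z$, for a fixed $z\ge0$. With $u_t:=a_{t-1}\theta_t$, this rule gains $-2u_t\Gb(z+u_t)$ over imitation. We have $\Gb(z+u)\ge\Gb(z)$ for $u\le0$, and $\Gb(z+u)\le\Gb(z)\ee^{-\lambda(z)u}$ for $u\ge0$. Writing $u^\pm:=\max\{\pm u,0\}$, optimality therefore gives
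\begin{equation}\label{eq:improve}
\E[\Gamma_t\mid h_{t-1}]\ge2\,\Gb(z)\,\E\big[u_t^--u_t^+\ee^{-\lambda(z)u_t^+}\mid h_{t-1}\big].
\end{equation}
Together, \eqref{eq:gain} and \eqref{eq:improve} limit how often society can be wrong.

\begin{proposition}\label{prop:accurate}
For either kind of state, $\mathcal E^2/2\le\mathcal L\le C/\kappa^2$. In particular, $\mathcal E\le C/\kappa$.
\end{proposition}

\subsection{Bounds on Switches and Information}

In this subsection the state is diffusive. For $b>0$, let $S_t^b:=S_t\one(|m_t-\mu_t|\ge b)$. Since the public mean is nearly a martingale, it can rarely jump across zero by $b$ or more.

\begin{lemma}\label{lem:cross}
For a diffusive state and every $b>0$, we have $\av{S_t^b}\le6\eps/b$. Moreover, for every date $u$ and integer $0\le k\le1/\eps$,
\[
\E\Big[\sum_{t=u+1}^{u+k}S_t^b\ \Big|\ h_u\Big]\le\frac{12}{b}\sqrt{M_u+2\eps k}.
\]
\end{lemma}

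By Lemmas \ref{lem:switch} and \ref{lem:cross}, switches of scale at least $r$ have frequency at most $C\eps/r^2$. This is the bound in Theorem \ref{thm:diff} when $r$ is of order $1/\kappa$. To exclude frequent switches at smaller scales, we show that actions reveal too little information to sustain them.

\begin{proposition}\label{prop:info}
For a diffusive state, $D\le C\eps\kappa^3$.
\end{proposition}

The idea is as follows. A belief of scale $r$ has Fisher information at least of order $1/r^2$, and drift destroys a comparable amount within $r^2/\eps$ periods. Episodes at scale $r$ can therefore occur with frequency at most of order $r^2D$. For $r<1/\kappa$, the switches of scale $r$ in one episode create information at most of order $\kappa/r$. So scale $r$ supplies at most a share of order $\kappa r$ of the total $D$. Scales much smaller than $1/\kappa$ thus cannot sustain themselves, and the remaining scales are controlled by Lemma \ref{lem:cross}.

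\subsection{Bursts of Switches}

Suppose that $\lambda$ is unbounded, and let $N:=\lfloor\kappa^{-30}/\eps\rfloor$. The exponent only serves to make the state nearly constant over $N$ periods. Given $\eta>0$, call a switch at date $\sigma$ \emph{regular} if period $\sigma$ is ordinary and
\begin{gather}
\E\Big[\sum_{t=\sigma+1}^{\sigma+N}|\mu_t-m_{t-1}|+\max_{\sigma\le t\le\sigma+N}(\theta_t-\theta_\sigma)^2\ \Big|\ h_\sigma\Big]\le\eta M_\sigma,\label{eq:R1}\\
\Prob[\text{periods }\sigma+1,\ldots,\sigma+N\text{ are all ordinary}\mid h_\sigma]\ge1-\eta.\label{eq:R2}
\end{gather}

\begin{proposition}\label{prop:burst}
Suppose $\lambda$ is unbounded. For either kind of state, there is a constant $\eta>0$ such that after every regular switch,
\[
\E\Big[\sum_{t=\sigma+1}^{\sigma+N}S_t\ \Big|\ h_\sigma\Big]\ge c\min\{\kappa,1/r_\sigma\}-C.
\]
\end{proposition}

The reason is that \eqref{eq:improve} forces the next $N$ agents to gain, in total, at least of order $r_\sigma^2\min\{\kappa,1/r_\sigma\}$. By Lemma \ref{lem:switch}, one switch at this scale gains at most of order $r_\sigma^2$.

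\subsection{Proof Sketch of Theorems \ref{thm:diff} and \ref{thm:smooth}}

For the upper bound in Theorem \ref{thm:diff}, we show that switches of scale about $r$ have frequency at most of order $\min\{\eps/r^2,rD\}$. Summing over dyadic scales and using Proposition \ref{prop:info} gives $\eps\kappa^2$.

The two lower bounds have a common proof. Let $\delta$ be a large multiple of $1/\kappa$, and let $\tau$ be the time the state needs to move by $\delta$. Thus $\tau\approx\delta^2/\eps$ for a diffusive state and $\tau\approx\delta/\eps$ for a smooth one. The state has opposite signs at the two ends of a window of length $\tau$ with probability of order $\delta$. By Proposition \ref{prop:accurate}, the window then usually contains an action switch. We show that its first switch is usually regular and has scale at most of order $\delta$. Proposition \ref{prop:burst} adds of order $\kappa$ further switches. Hence $V$ is at least of order $\delta\kappa/\tau$, which is $\eps\kappa^2$ in the first case and $\eps\kappa$ in the second.

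\section{When Signals Become Public}

We now compare learning from actions with learning from signals when the state is diffusive. The information bound first shows that Proposition \ref{prop:accurate} is sharp.

\begin{proposition}\label{prop:mistake}
Suppose the state is diffusive, Assumption \ref{ass} holds, and $\eps$ is small. When agents observe past actions,
\[
c/\kappa\le\mathcal E\le C/\kappa\qquad\text{and}\qquad c/\kappa^2\le\mathcal L\le C/\kappa^2.
\]
\end{proposition}

Since the horizons $n_k$ are arbitrary, these bounds apply to both the lower and the upper limits of the time averages. In particular, mistakes vanish as $\eps\to0$ if and only if the hazard rate is unbounded.

Now let agent $t$ observe $s_1,\ldots,s_t$, and denote her action by $a_t^S$. With normal noise she uses the Kalman filter, and a standard calculation gives the following benchmark.

\begin{proposition}\label{prop:public}
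Suppose the state is diffusive and the noise is $N(0,\omega^2)$. Then
\[
\lim_{t\to\infty}\Prob[a_t^S\ne a_{t+1}^S]=q_\theta.
\]
As $\eps\to0$, the long-run mistake probability is asymptotic to $(2\omega^2\eps)^{1/4}/\pi$, and the long-run expected loss is asymptotic to $\omega\sqrt{\eps/\pi}$.
\end{proposition}

For a diffusive state and normal noise, the orders of magnitude are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
&Switching frequency&Mistake probability&Payoff loss\\
\hline
Public signals&$\sqrt\eps$&$\eps^{1/4}$&$\sqrt\eps$\\
Public actions&$\eps\log(1/\eps)$&$1/\sqrt{\log(1/\eps)}$&$1/\log(1/\eps)$\\
\hline
\end{tabular}
\end{center}
\medskip
In both rows, the switching frequency times the loss is of order $\eps$. Up to constants, learning from actions lowers volatility by the same factor by which it raises the loss.

\section{Conclusion}

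For the slowly drifting Gaussian states studied here, the comparison between action and state volatility depends on the regularity of the state. With normal noise, the ratio of the two tends to zero for a diffusive state, and its expectation tends to infinity for a smooth one. In the diffusive case we determined the orders of both volatility and mistakes for every noise satisfying Assumption \ref{ass}.

Some questions remain open. Theorem \ref{thm:smooth} is only a lower bound, and we have not proved a matching upper bound. We have not shown that $\mathcal Q_a(n)$ converges, or identified the leading constant in Theorem \ref{thm:diff}. Finally, our argument suggests that for states of intermediate roughness, action volatility is of the order of one over the time the state needs to move by $1/\kappa$. Proving this would require a substitute for Lemma \ref{lem:cross}, which relies on the AR(1) structure.

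\appendix
\section{Omitted Proofs}

We use three known facts.
\begin{enumerate}[(F1)]
\item A log-concave density $f$ with mean $\mu$ and standard deviation $r$ satisfies $f(x)\le(C/r)\ee^{-c|x-\mu|/r}$ for all $x$, and $f(x)\ge c/r$ for $|x-\mu|\le cr$. The constants are absolute \citep[see][Section 5]{lv}.
\item Marginals of log-concave functions are log-concave, and a strongly log-concave density has variance at most one \citep{prekopa,bl}. Applying the variance bound to exponential tilts gives $\E[\ee^{u(\theta-\E\theta)}]\le\ee^{u^2/2}$.
\item The Fisher information $J(X)=\int(f')^2/f$ of a variable $X$ with density $f$ satisfies $J(X)\ge1/\Var(X)$. For independent variables, $1/J(X+Y)\ge1/J(X)+1/J(Y)$ \citep{stam}.
\end{enumerate}

The density of $\theta_t$ given $h_{t-1}$ or $h_t$ is strongly log-concave. To see this, write each $\theta_u$, $u\le t$, as a multiple of $\theta_t$ plus a Gaussian residual independent of $\theta_t$. By \eqref{eq:lik}, the likelihood of a fixed history is log-concave in $\theta_t$ and the residuals. A nonstationary start contributes one more log-concave factor. Integrating out the residuals and using (F2) proves the claim.

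Given $h_{t-1}$ and all the states, $\zeta_t$ has mean zero and variance $\iota(y_t+a_{t-1}\theta_t)$, where $\iota:=g^2/(G\Gb)$. By symmetry, $\iota(z)\le2\Gb(|z|)\lambda(|z|)^2$. Hence \eqref{eq:tail} gives, for all real $z$,
\begin{equation}\label{eq:iota}
\iota(z)\le C,\qquad\iota(z)\le C\,\Gb(z)\lambda(z^+)^2,\qquad\iota(z)\le C\kappa^2\big(\Gb(z)+\eps\big).
\end{equation}
In particular, $D$ is finite.

\begin{proof}[Proof of Lemma \ref{lem:switch}]
By symmetry, take $a_{t-1}=+1$. We drop the index $t$ and write $f$ for the density of $\theta$ given $h_{t-1}$.

\smallskip\noindent\emph{Step 1: the threshold.}
Fix a large constant $u$. If $f$ is nondecreasing on $(-\infty,u]$, then
\[
\int\theta f(\theta)g(\theta-u)\,d\theta\ge f(0)\int_{-\infty}^u\theta g(\theta-u)\,d\theta=f(0)\big(u/2-\E[W^+]\big)>0.
\]
So the signal $u$ gives a positive posterior mean.

Otherwise $f$ has a mode below $u$, and (F1) implies $\mu\le u+C$. Consider the signal $\mu+u$. In terms of $x=\theta-\mu$, its likelihood is proportional to $\ell(x):=g(x-u)/g(u)$. For large $u$ we have $\ell(x)\le\ee^{-c|x|}$ for $x<0$, with $c$ independent of $u$. Also $\ell\ge1$ on $[0,2u]$. Under $f$, (F1) and $\nu\le1$ then give
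\[
\E[x\ell(x)]=\E[x(\ell(x)-1)]\ge c\nu^2-\E[x\one(x>2u)]\ge\Big(c-\frac1{2u}\Big)\nu^2.
\]
Since $\ell\le g(0)/g(u)$, the posterior mean is at least $\mu+c_*\nu^2$ for some constant $c_*>0$. This is positive in an ordinary period. In both cases, $y\ge-C$.

\smallskip\noindent\emph{Step 2: part (i).}
Suppose $y<\infty$. The agent at the threshold has posterior density $\tilde f(\theta)\propto f(\theta)g(y+\theta)$. It is strongly log-concave, with mean zero and standard deviation $r\le1$. The public belief after a switch is proportional to $f(\theta)\Gb(y+\theta)$, and hence to
\[
F(\theta):=\tilde f(\theta)\,\frac{\lambda(y)}{\lambda(y+\theta)}.
\]
Because $y\ge-C$, the function $\log\lambda$ is $C$-Lipschitz on $[y-1,\infty)$. Thus $|\log(F/\tilde f)|\le C|\theta|$ on $[-1,1]$. Also $F\le\tilde f$ on $[0,\infty)$. For $k\ge1$, concavity of $\log F(\theta)+\theta^2/2$ and (F1) give
\[
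F(-k)\le F(0)\Big(\frac{\ee^{1/2}F(-1)}{F(0)}\Big)^k\ee^{-k^2/2}
\le\frac Cr\big(C\ee^{-c/r}\big)^k\ee^{-k^2/2}\le\frac{C'}r\ee^{-ck/r}.
\]
Therefore $F(\theta)\le(C/r)\ee^{-c|\theta|/r}$ everywhere, and $F(\theta)\ge c/r$ for $|\theta|\le cr$. This yields $c\le\int F\le C$, the bounds on $M$, and the two probability bounds. Finally, since $\tilde f$ has mean zero,
\[
\Big|\int\theta F\Big|=\Big|\int\theta(F-\tilde f)\Big|\le C\int_{|\theta|\le1}\theta^2\tilde f+\int_{|\theta|>1}\theta^2(F+\tilde f)\le Cr^2.
\]

\smallskip\noindent\emph{Step 3: part (ii).}
Let $\E^s$ and $\Prob^s$ refer to the normalized density $F$, whose mean is $m$. Put $Y:=\min\{\lambda(y),1/r\}$ and $w(\theta):=\exp(Y\min\{\theta^+,r\})\in[1,\ee]$. We have $f\propto F/\Gb(y+\cdot)$. The function $-\log\Gb(y+\theta)$ is increasing, with slope at least $\lambda(y)$ for $\theta\ge0$. So $f/(Fw)$ is nondecreasing, and $\mu$ is at least the mean of the density proportional to $Fw$. With $\theta'$ an independent copy of $\theta$,
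\[
\mu-m\ge\frac{\Cov^s(\theta,w(\theta))}{\E^s[w(\theta)]}\ge\frac1\ee\,\E^s\big[(\theta-\theta')(w(\theta)-w(\theta'))\one(\theta>cr,\ \theta'<0)\big]\ge c'r^2Y,
\]
where the last step uses part (i).

\smallskip\noindent\emph{Step 4: part (iii).}
By \eqref{eq:lik}, $p\,\Prob^s[\theta>0]\le\Gb(y)$, so $p\le C\Gb(y)$. Next, $y\ge-C$ implies $\lambda((y+\theta)^+)\le C\lambda(y)\ee^{C\theta^+}$. By \eqref{eq:iota},
\[
i\le Cp\,\E^s\big[\lambda((y+\theta)^+)^2\big]\le Cp\,\lambda(y)^2\,\E^s\big[1+\ee^{2C\theta}\big].
\]
The last expectation is bounded by (F2), because $m\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:accurate}]
For $x\ge0$ we have $\av{|\theta_t|<x}\le x$, so $\mathcal L\ge2x(\mathcal E-x)$. Taking $x=\mathcal E/2$ gives the first inequality.

If $\lambda$ is bounded, the second follows from $\mathcal L\le2$. Otherwise, note that $2\av{u_t^-}=\mathcal L+\av{\Gamma_t}\ge\mathcal L$, and that $\av{|\theta_t|\ee^{-\lambda(z)|\theta_t|}}\le\lambda(z)^{-2}$. Then \eqref{eq:gain} and \eqref{eq:improve} give
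\[
\mathcal L\le\frac{\eps}{\Gb(z)}+\frac2{\lambda(z)^2}.
\]
Take $z=z_{\eps\kappa^2}$. By \eqref{eq:hazard}, $\lambda(z)\ge\kappa-C\log\kappa\ge\kappa/2$ for small $\eps$. Hence $\mathcal L\le9/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $\psi(x):=\sqrt{x^2+b^2}$. This function is convex and $1$-Lipschitz, and $\psi''\ge1/(3b)$ on $[-b,b]$. If $S_t^b=1$, the interval between $\mu_t$ and $m_t$ contains zero and has length at least $b$. It therefore contains a subinterval of $[-b,b]$ of length $b$. Taylor's formula gives
\[
\psi(m_t)-\psi(\mu_t)-\psi'(\mu_t)(m_t-\mu_t)\ge\frac b6\,S_t^b.
\]
Since $\E[m_t\mid h_{t-1}]=\mu_t=\rho m_{t-1}$,
\[
\frac b6\,\E[S_t^b\mid h_{t-1}]\le\E[\psi(m_t)\mid h_{t-1}]-\psi(m_{t-1})+\eps|m_{t-1}|.
\]
Averaging proves the first claim, because $\av{|m_t|}\le1$. For the second, sum over $t=u+1,\ldots,u+k$. Then use $\psi(m_{u+k})-\psi(m_u)\le|m_{u+k}|$ and $\E[m_{u+j}^2\mid h_u]\le\E[\theta_{u+j}^2\mid h_u]\le M_u+2\eps j$.
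\end{proof}

The next lemma controls small scales for a diffusive state. Given $r\ge\sqrt\eps$, we group switches into \emph{$r$-episodes}. An episode begins at each switch with $r_t\le r$ that is not in an earlier episode. It lasts $\tau_r:=\lceil r^2/\eps\rceil$ periods, including the first. Episodes are disjoint and cover all switches with $r_t\le r$. Let $\mathcal R(r):=\av{\text{an $r$-episode begins at }t}$.

\begin{lemma}\label{lem:episode}
For a diffusive state, there is a constant $r_0\in(0,1]$ such that, whenever $\sqrt\eps\le r\le r_0$ and $0<b\le r$,
\[
\mathcal R(r)\le Cr^2D\qquad\text{and}\qquad\av{S_t^b\one(r_t\le r)}\le Cr^3D/b.
\]
\end{lemma}

\begin{proof}
Let $J_t^-$ and $J_t$ be the Fisher informations of the densities of $\theta_t$ given $h_{t-1}$ and given $h_t$. The action adds $\zeta_t$ to the derivative of the log-density, and $\zeta_t$ has mean zero given $h_{t-1}$ and $\theta_t$. Hence
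\begin{equation}\label{eq:J}
\E[J_t\mid h_{t-1}]=J_t^-+i_t.
\end{equation}
By (F2) and (F3), we have $J_t\ge1$, $J_t^-\le1/\eps$, and
\[
d_t:=J_t-J_{t+1}^-\ge d(J_t),\qquad\text{where }d(x):=x-\frac{x}{\rho^2+(1-\rho^2)x}.
\]
On $[1,\infty)$ the function $d$ is nonnegative, increasing and convex. For $x\ge2$ it satisfies $d(x)\ge\frac x4\min\{1,\eps x\}$. Averaging \eqref{eq:J} gives $\av{d_t}=D$.

Suppose an episode begins at $\sigma$. By Lemma \ref{lem:switch}(i) and (F3), $J_\sigma\ge1/M_\sigma\ge2x$, where $x:=c/r^2$. Choose $r_0$ so that $x\ge2$. Let $\Delta$ be the expectation, given $h_\sigma$, of the sum of $d_t$ over the episode. If $\Delta<x$, then \eqref{eq:J} implies $\E[J_t\mid h_\sigma]\ge J_\sigma-\Delta\ge x$ for every $t$ in the episode. Jensen's inequality then gives $\Delta\ge\tau_rd(x)\ge c'/r^2$. So in either case $\Delta\ge c''/r^2$. Since episodes are disjoint and $d_t\ge0$, we obtain $c''\mathcal R(r)/r^2\le D$.

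Finally, apply Lemma \ref{lem:cross} at $\sigma$ with $k=\tau_r-1\le r^2/\eps$. The expected sum of $S_t^b$ over the episode is at most $1+Cr/b\le C'r/b$. Multiplying by $\mathcal R(r)$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
By Lemma \ref{lem:switch}(iii), $D\le C\av{S_t\lambda(y_t)^2}$, where periods with $y_t=\infty$ contribute zero. We split the switches into three groups. Let $r_*$ be the power of two in $[\sqrt\eps,2\sqrt\eps)$.

First, switches with $y_t>z_\eps$ contribute at most $C\eps\kappa^2$, by Lemma \ref{lem:switch}(iii) and \eqref{eq:tail}. All other switches have $c\le\lambda(y_t)\le\kappa$.

Second, an $r_*$-episode lasts at most four periods, so Lemma \ref{lem:episode} gives
\begin{equation}\label{eq:bottom}
\av{S_t\one(r_t\le r_*)}\le C\eps D.
\end{equation}
Switches with $y_t\le z_\eps$ and $r_t\le r_*$ thus contribute at most $C\eps\kappa^2D$.

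Third, classify the remaining switches by the powers of two $r\in(r_*,1]$ and $Y\le2\kappa$ for which $r/2<r_t\le r$ and $Y/2<\lambda(y_t)\le Y$. By Lemma \ref{lem:switch}(ii), a switch in this class has $S_t^b=1$ for $b=cr^2\min\{Y,1/r\}\le r$. Fix a constant $0<\gamma\le\min\{1,r_0\lambda(0)\}$, and set
\[
H(r):=\begin{cases}\eps&\text{if }r>\gamma/\kappa,\\ r^3D&\text{if }r\le\gamma/\kappa.\end{cases}
\]
By Lemmas \ref{lem:cross} and \ref{lem:episode}, the class has frequency at most $CH(r)\big(\frac1{r^2Y}+\frac1r\big)$. We multiply by $Y^2$ and sum the geometric series in $Y$, and then in $r$. The third group contributes at most
\[
C\sum_rH(r)\Big(\frac\kappa{r^2}+\frac{\kappa^2}r\Big)\le\frac{C\eps\kappa^3}{\gamma^2}+C\gamma D.
\]

Altogether, $D\le C\eps\kappa^3/\gamma^2+C(\gamma+\eps\kappa^2)D$, where $C$ does not depend on $\gamma$. Choose $\gamma$, and then $\eps$, so small that the coefficient of $D$ on the right is at most $1/2$. Since $D$ is finite, the result follows.
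\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:burst}]
All expectations are conditional on $h_\sigma$. Write $M:=M_\sigma$. By Lemma \ref{lem:switch}(i), we have $M\le Cr_\sigma^2\le C$, $|m_\sigma|\le CM$, and $\E|\theta_\sigma|\ge c_1\sqrt M$ for a constant $c_1>0$.

Fix a large constant $B$. Let $T$ be the first date $t\ge\sigma$ at which $t=\sigma+N$, or $M_t>BM$, or period $t+1$ is not ordinary. This is a stopping time for the public history, and all periods in $(\sigma,T]$ are ordinary. By \eqref{eq:R1} with $\eta\le1$, we have $\E[M_T]=\E[\theta_T^2]\le4M$. Together with \eqref{eq:R2}, this gives $\Prob[T<\sigma+N]\le4/B+\eta$. We bound the total gain
\[
\mathcal G:=\E\sum_{t=\sigma+1}^T\Gamma_t
\]
from below and from above.

Fix $t\in(\sigma,\sigma+N]$ and let $I_t:=\one(t\le T)$, which is determined by $h_{t-1}$. Recall that $u_t=a_{t-1}\theta_t$. Its mean given $h_{t-1}$ is $a_{t-1}\mu_t$, which differs from $|m_{t-1}|$ by at most $|\mu_t-m_{t-1}|$. Also $|m_t|=a_{t-1}m_t+\Gamma_t$. Summing these relations up to the stopping time gives $\E|m_{(t-1)\wedge T}|\le|m_\sigma|+\mathcal G+\eta M$. Hence
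\begin{equation}\label{eq:umean}
-\eta M\le\E[u_tI_t]\le\mathcal G+CM.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:R1},
\[
\E[|\theta_t|I_t]\ge\E|\theta_\sigma|-\sqrt{M\,\Prob[T<t]}-\E|\theta_t-\theta_\sigma|\ge\sqrt M\big(c_1-\sqrt{4/B+\eta}-\sqrt\eta\big).
\]
Since $u_t^+=(|\theta_t|+u_t)/2$, we can fix $B$ and $\eta$ so that $\E[u_t^+I_t]\ge c\sqrt M$.

Now take $z=z_{1/N}$. By \eqref{eq:hazard}, $\lambda(z)\ge\kappa-C\log\kappa\ge\kappa/2$. For $x\ge0$,
\[
x\big(1-\ee^{-\lambda(z)x}\big)\ge\chi(x):=\frac{\kappa x^2}{2+\kappa x},
\]
and $\chi$ is increasing and convex, with $\chi(0)=0$. Substitute $u_t^-=u_t^+-u_t$ in \eqref{eq:improve}. Jensen's inequality and \eqref{eq:umean} then give
\[
\E[\Gamma_tI_t]\ge\frac2N\big(\chi(c\sqrt M)-\mathcal G-CM\big).
\]
Summing over the $N$ values of $t$ and rearranging, we obtain
\[
\mathcal G\ge M\big(c\min\{\kappa,1/r_\sigma\}-C\big).
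\]

On the other hand, Lemma \ref{lem:switch}(i) gives $\Gamma_t\le CM_tS_t$ in ordinary periods. We have $M_t\le BM$ for $t<T$, and $\E[M_T]\le4M$. Thus
\[
\mathcal G\le CM\Big(B\,\E\sum_{t=\sigma+1}^{\sigma+N}S_t+4\Big).
\]
Comparing the two bounds proves the proposition.
\end{proof}

\section*{Proofs of Theorems \ref{thm:diff} and \ref{thm:smooth}}

Parts (i) and (ii) bound $V$ from above and from below. Part (iii) derives the almost sure statement in Theorem \ref{thm:diff}.

\subsection*{Part (i)}
Let the state be diffusive, and keep the notation of the proof of Proposition \ref{prop:info}. By Lemma \ref{lem:switch}, every switch has $\lambda(y_t)\ge c$ and $r_t\le1$, and hence $|m_t-\mu_t|\ge cr_t^2$. By Lemmas \ref{lem:cross} and \ref{lem:episode}, for each power of two $r\in(r_*,1]$, switches with $r/2<r_t\le r$ have frequency at most $CH(r)/r^2$. Adding \eqref{eq:bottom} and using Proposition \ref{prop:info},
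\[
V\le C\eps D+C\sum_r\frac{H(r)}{r^2}\le C\eps D+C\eps\kappa^2+\frac{CD}\kappa\le C\eps\kappa^2.
\]

\subsection*{Part (ii)}
Suppose first that the state is diffusive and $\lambda$ is bounded. An agent can always choose the sign of her signal, so $\av{a_t\theta_t}\ge\av{\theta_t(2G(\theta_t)-1)}\ge c$. By \eqref{eq:gain}, $\av{\Gamma_t}\ge c\eps$. Lemma \ref{lem:switch}(i) gives $\Gamma_t\le CS_t$. Hence $V\ge c\eps\ge c'\eps\kappa^2$.

From now on $\lambda$ is unbounded, so $\kappa\to\infty$ as $\eps\to0$, and the state is of either kind. Let $K,A\ge1$ be constants to be chosen in Step 4. Until then, $c$ and $C$ do not depend on them, but $\eps$ is small in terms of them. Put
\[
\delta:=K/\kappa,\qquad\tau:=\begin{cases}\lceil\delta^2/\eps\rceil&\text{for a diffusive state},\\ \lceil\delta/\eps\rceil&\text{for a smooth state}.\end{cases}
\]
Then $N\le\tau$. For each $t$, let $\sigma$ be the date of the first switch after $t$, and let $\mathcal W_t:=\{\sigma\le t+\tau\}$.

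\smallskip\noindent\emph{Step 1: windows contain switches.}
Under the stationary law, $\theta_t$ and $\theta_{t+\tau}$ have correlation at most $1-c\delta^2$. They therefore have opposite signs with probability at least $c_0\delta$, for a constant $c_0>0$. In that event $\mathcal W_t$ occurs unless agent $t$ or agent $t+\tau$ makes a mistake. By Proposition \ref{prop:accurate},
\begin{equation}\label{eq:step1}
\av{\mathcal W_t}\ge c_0\delta-2\mathcal E\ge(c_0-C/K)\delta.
\end{equation}

\smallskip\noindent\emph{Step 2: the first switch rarely has a large scale.}
Suppose $\mathcal W_t$ occurs, period $\sigma$ is ordinary, and $r_\sigma>A\delta$. By Lemma \ref{lem:switch}(i), the event $a_t\theta_\sigma<-cA\delta$ has probability at least $c$ given $h_\sigma$.

Write $\theta_{t+j}=R_j\theta_t+U_j$, where $R_j$ is the stationary correlation at lag $j$. For $j\le\tau$ we have $R_j\ge1/2$. Let $U:=\max_{0\le j\le\tau}|U_j|$. If $a_t\theta_\sigma<-cA\delta$, then either $a_t\theta_t<0$, or $U\ge|\theta_t|/2+cA\delta$.

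Under the stationary law, $U$ is independent of $\theta_t$, and $\E[U^2]\le C\delta^2$. For a diffusive state, this bound follows from Doob's inequality for the martingale $\rho^{-j}U_j$. For a smooth state, it holds because each increment of $U_j$ has second moment at most $\eps^2$. Since $\theta_t$ has a bounded density,
\[
\av{U\ge|\theta_t|/2+cA\delta}\le C\,\E[(U-cA\delta)^+]\le C\delta/A.
\]
Combining this with Proposition \ref{prop:accurate},
\begin{equation}\label{eq:step2}
\av{\mathcal W_t,\ \sigma\text{ is ordinary},\ r_\sigma>A\delta}\le C\delta\,(1/K+1/A).
\end{equation}

\smallskip\noindent\emph{Step 3: the first switch is rarely irregular.}
In the smooth case we may assume $V\le\eps\kappa$, since otherwise there is nothing to prove. We claim that
\begin{equation}\label{eq:step3}
\av{\mathcal W_t,\ \text{the switch at $\sigma$ is not regular}}\le CK^2/\kappa^2.
\end{equation}

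Let the state be diffusive. Then every period is ordinary. Since $M_\sigma\le C$, Doob's inequality shows that the left side of \eqref{eq:R1} is at most $CN\eps\le C\kappa^{-30}$. So the switch is regular unless $r_\sigma\le\kappa^{-2}$. In that case, a $\kappa^{-2}$-episode begins in $(t-\tau,t+\tau]$. By Lemma \ref{lem:episode} and Proposition \ref{prop:info}, this has average probability at most $2\tau\,\mathcal R(\kappa^{-2})\le CK^2/\kappa^3$. This proves \eqref{eq:step3} in the diffusive case.

Now let the state be smooth, and put $v_t:=\Var(\theta_t\mid h_t)$. We first show that $v_t$ is rarely small. Write each earlier state $\theta_u$ as $R_{t-u}\theta_t$ plus a residual independent of $\theta_t$. Given the residuals, the joint log-density of $(\theta_t,h_t)$ has derivative in $\theta_t$ equal to
\[
Z:=-\theta_t+\sum_{u=1}^tR_{t-u}\zeta_u.
\]
Integration by parts gives $\E[(\theta_t-m_t)Z\mid h_t]=-1$, so $1/v_t\le\E[Z^2\mid h_t]$. The terms of $Z$ are orthogonal, and $\sum_jR_j^2\le C/\eps$. Moreover, \eqref{eq:iota} gives $D\le C\kappa^2(V+\eps)\le C\eps\kappa^3$. Therefore
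\begin{equation}\label{eq:precision}
\av{1/v_t}\le1+CD/\eps\le C\kappa^3.
\end{equation}

Next we control the movement of the state. Define
\[
\Xi:=\eps^{-3}\sum_{u=t+1}^{t+\lfloor1/\eps\rfloor}(\theta_u-\theta_{u-1})^4,
\]
so that $\E[\Xi]\le3$. Call a date $u\ge t$ \emph{calm} if $\E[\Xi\mid h_u]\le\kappa^2$. By Doob's inequality, all such dates are calm except with probability at most $3/\kappa^2$. If $u$ is calm and $u+k\le t+1/\eps$, H\"older's inequality gives
\begin{equation}\label{eq:calm}
\E\Big[\Big(\sum_{j=u+1}^{u+k}|\theta_j-\theta_{j-1}|\Big)^2\ \Big|\ h_u\Big]\le(k\eps)^{3/2}\,\E[\Xi^{1/2}\mid h_u]\le(k\eps)^{3/2}\kappa.
\end{equation}

Cover the dates $t,\ldots,t+2\tau$ by at most $C\kappa^{14}$ blocks of length $\lfloor\kappa^{-14}/\eps\rfloor$. For small $\eps$, they all end before $t+1/\eps$. Consider a block with last date $e$. Suppose it contains a calm date $u$ with $v_u\le\kappa^{-20}$, and take the first such date. By \eqref{eq:calm},
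\[
\E[v_e\mid h_u]\le\Var(\theta_e\mid h_u)\le4\kappa^{-20},
\]
and so $\E[1/v_e\mid h_u]\ge\kappa^{20}/4$. By \eqref{eq:precision}, the block contains such a date with average probability at most $C\kappa^{-17}$.

Call a date $u$ \emph{good} if it is calm and $v_u>\kappa^{-20}$. Let $\mathcal B_t$ be the event that some date in $[t,t+2\tau]$ is not good. We have shown that
\[
\av{\mathcal B_t}\le3\kappa^{-2}+C\kappa^{-3}\le C\kappa^{-2}.
\]
Suppose $u\in[t,t+2\tau]$ is good. Then \eqref{eq:calm} with $k=1$ gives $a_u\mu_{u+1}\ge-\eps^{3/4}\kappa^{1/2}$ and $\nu_{u+1}\ge\kappa^{-10}-\eps^{3/4}\kappa^{1/2}$. As $\kappa\le C\log(1/\eps)$, period $u+1$ is ordinary for small $\eps$. If $\sigma\le t+\tau$ is good, then \eqref{eq:calm} with $k=N$ bounds the left side of \eqref{eq:R1} by $2\kappa^{-22}\le\eta v_\sigma\le\eta M_\sigma$.

Finally, suppose $\mathcal W_t$ occurs and $\Prob[\mathcal B_t\mid h_\sigma]\le\eta<1$. Whether a date $u$ is good is determined by $h_u$, so all dates in $[t,\sigma]$ are good. By the last paragraph, the switch at $\sigma$ is then regular. Markov's inequality now bounds the left side of \eqref{eq:step3} by $\av{\mathcal B_t}/\eta$, which proves the claim.

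\smallskip\noindent\emph{Step 4: counting.}
Choose $K$ and $A$ large, and then $\eps$ small. By \eqref{eq:step1}--\eqref{eq:step3}, with average probability at least $c_0\delta/2$, the event $\mathcal W_t$ occurs, the switch at $\sigma$ is regular, and $r_\sigma\le AK/\kappa$. Proposition \ref{prop:burst} then gives at least $c\kappa$ expected switches in $(\sigma,\sigma+N]\subseteq(t,t+2\tau]$. Hence
\[
2\tau V\ge c\kappa\delta.
\]
This gives $V\ge c\eps\kappa^2$ for a diffusive state, and $V\ge c\eps\kappa$ for a smooth one. In the smooth case, choose horizons $n_k$ along which $\E[\mathcal Q_a(n_k)]$ tends to its lower limit. Together with \eqref{eq:qtheta}, this proves Theorem \ref{thm:smooth}.

\subsection*{Part (iii)}
Let the state be diffusive, and fix $\eps$. We have shown that $q_-\le V\le q_+$ for every choice of $\av\cdot$, where $q_-=c\eps\kappa^2$ and $q_+=C\eps\kappa^2$. Choose $\bar m$ with $2/\bar m^2\le\min\{q_+,1/2\}$.

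There is an integer $n\ge1/\eps$ such that, from every start with $|m_0|\le\bar m$, the expected fraction of switches in the first $n$ periods lies in $[q_-/2,2q_+]$. Otherwise we could pick a violating start for each large $n$, and these starts would define an average with $V\notin[q_-,q_+]$.

Return to the stationary model, and divide time into blocks of length $n$. Given $h_{jn}$, the future is a copy of the model from a start with mean $m_{jn}$. By the strong law for martingale differences, the realized fractions of switches in the blocks and their conditional expectations have asymptotically equal averages, almost surely.

It remains to control the blocks with $|m_{jn}|>\bar m$. We have $\E[M_{(j+1)n}\mid h_{jn}]\le M_{jn}/2+1$ and $\E[M_{jn}^2]\le3$. The same strong law therefore gives $\limsup_k\frac1k\sum_{j<k}M_{jn}\le2$ almost surely. Since $m_{jn}^2\le M_{jn}$, these blocks have upper density at most $2/\bar m^2$. It follows that
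\[
q_-/4\le\liminf_{k\to\infty}\mathcal Q_a(k)\le\limsup_{k\to\infty}\mathcal Q_a(k)\le3q_+\quad\text{almost surely.}
\]
This proves Theorem \ref{thm:diff}.\qed

\section*{Proofs of Propositions \ref{prop:mistake} and \ref{prop:public}}

\begin{proof}[Proof of Proposition \ref{prop:mistake}]
By Proposition \ref{prop:accurate}, it suffices to show $\mathcal E\ge c/\kappa$. Let $\tau:=\lceil1/(\eps\kappa^2)\rceil$ and $w_j:=j/\tau$. Let $\delta:=\gamma/\kappa\le1$ for a small constant $\gamma$, and put $\psi(x):=(\delta-|x|)^+$.

Condition on $(\theta_t,h_t)$, and consider the joint density of the next $\tau$ states and actions. Shift each $\theta_{t+j}$ in proportion to $w_j$, holding the actions fixed. The derivative of the log-density in this direction is $Z_1+Z_2$, where
\[
Z_1:=\sum_{j=1}^\tau w_j\zeta_{t+j},\qquad Z_2:=-\sum_{j=1}^\tau\frac{w_j-\rho w_{j-1}}{\sqrt{1-\rho^2}}\,\xi_{t+j}.
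\]
Write $e:=t+\tau$. Integration by parts in this direction gives
\[
\E\big[a_e\sign(\theta_e)\one(|\theta_e|<\delta)\big]=\E\big[a_e\psi(\theta_e)(Z_1+Z_2)\big].
\]

By orthogonality and Proposition \ref{prop:info}, $\av{Z_1^2}\le\tau D\le C\kappa$. Since $0\le w_j-\rho w_{j-1}\le1/\tau+\eps\le C\eps\kappa^2$, we have $\Var(Z_2)\le C\kappa^2$. Under the stationary law, $(Z_2,\theta_e)$ is a centered Gaussian pair, so $\E[Z_2^2\mid\theta_e]\le C\kappa^2$ when $|\theta_e|\le1$. By the Cauchy--Schwarz inequality,
\[
\av{a_e\sign(\theta_e)\one(|\theta_e|<\delta)}\le C\delta\big(\sqrt{\delta\kappa}+\delta\kappa\big)=C\delta(\sqrt\gamma+\gamma).
\]
The left side is at least $\av{|\theta_e|<\delta}-2\mathcal E\ge c\delta-2\mathcal E$. Taking $\gamma$ small gives $\mathcal E\ge c/\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:public}]
Let $\hat\theta_t:=\E[\theta_t\mid s_1,\ldots,s_t]$, so that $a_t^S=\sign(\hat\theta_t)$. The posterior variance converges to the solution $v\in(0,1)$ of
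\[
\frac1v=\frac1{\rho^2v+1-\rho^2}+\frac1{\omega^2},
\]
and $v\sim\omega\sqrt{2\eps}$ as $\eps\to0$. All the variables are jointly normal and centered. We have $\Var(\hat\theta_t)\to1-v$ and $\Cov(\hat\theta_t,\hat\theta_{t+1})=\rho\Var(\hat\theta_t)$. So the switching probability tends to $\arccos(\rho)/\pi=q_\theta$.

The correlation between $\theta_t$ and $\hat\theta_t$ tends to $\sqrt{1-v}$. Hence the mistake probability tends to $\arcsin(\sqrt v)/\pi$. The expected loss $\E|\theta_t|-\E|\hat\theta_t|$ tends to $\sqrt{2/\pi}\,(1-\sqrt{1-v})$. Substituting $v\sim\omega\sqrt{2\eps}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acemoglu et~al.(2011)Acemoglu, Dahleh, Lobel, and Ozdaglar]{adlo}
Acemoglu, D., M.~A. Dahleh, I.~Lobel, and A.~Ozdaglar (2011): ``Bayesian learning in social networks,'' \emph{Review of Economic Studies}, 78, 1201--1236.

\bibitem[Banerjee(1992)]{banerjee}
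Banerjee, A.~V. (1992): ``A simple model of herd behavior,'' \emph{Quarterly Journal of Economics}, 107, 797--817.

\bibitem[Banerjee and Fudenberg(2004)]{bf}
Banerjee, A. and D.~Fudenberg (2004): ``Word-of-mouth learning,'' \emph{Games and Economic Behavior}, 46, 1--22.

\bibitem[Bikhchandani et~al.(1992)Bikhchandani, Hirshleifer, and Welch]{bhw}
Bikhchandani, S., D.~Hirshleifer, and I.~Welch (1992): ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{Journal of Political Economy}, 100, 992--1026.

\bibitem[Boursier et~al.(2020)Boursier, Perchet, and Scarsini]{bps}
Boursier, E., V.~Perchet, and M.~Scarsini (2020): ``Social learning in non-stationary environments,'' arXiv:2007.09996.

\bibitem[Brascamp and Lieb(1976)]{bl}
Brascamp, H.~J. and E.~H. Lieb (1976): ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{Journal of Functional Analysis}, 22, 366--389.

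\bibitem[Dasaratha et~al.(2023)Dasaratha, Golub, and Hak]{dgh}
Dasaratha, K., B.~Golub, and N.~Hak (2023): ``Learning from neighbours about a changing state,'' \emph{Review of Economic Studies}, 90, 2326--2369.

\bibitem[Frongillo et~al.(2011)Frongillo, Schoenebeck, and Tamuz]{fst}
Frongillo, R.~M., G.~Schoenebeck, and O.~Tamuz (2011): ``Social learning in a changing world,'' in \emph{Internet and Network Economics}, Springer, 146--157.

\bibitem[Gill and Levit(1995)]{gl}
Gill, R.~D. and B.~Y. Levit (1995): ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1, 59--79.

\bibitem[Hann-Caruthers et~al.(2018)Hann-Caruthers, Martynov, and Tamuz]{hmt}
Hann-Caruthers, W., V.~V. Martynov, and O.~Tamuz (2018): ``The speed of sequential asymptotic learning,'' \emph{Journal of Economic Theory}, 173, 383--409.

\bibitem[Hirshleifer and Welch(2002)]{hw}
Hirshleifer, D. and I.~Welch (2002): ``An economic approach to the psychology of change: Amnesia, inertia, and impulsiveness,'' \emph{Journal of Economics \& Management Strategy}, 11, 379--421.

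\bibitem[Huang(2022)]{huang}
Huang, W. (2022): ``Action volatility in a changing world,'' arXiv:2208.14570, revised version. First circulated as ``The emergence of fads in a changing world.''

\bibitem[Kartik et~al.(2024)Kartik, Lee, Liu, and Rappoport]{kllr}
Kartik, N., S.~Lee, T.~Liu, and D.~Rappoport (2024): ``Beyond unbounded beliefs: How preferences and information interplay in social learning,'' \emph{Econometrica}, 92, 1033--1062.

\bibitem[L\'evy et~al.(2024)L\'evy, P\k{e}ski, and Vieille]{lpv}
L\'evy, R., M.~P\k{e}ski, and N.~Vieille (2024): ``Stationary social learning in a changing environment,'' \emph{Econometrica}, 92, 1939--1966.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
Lov\'asz, L. and S.~Vempala (2007): ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, 30, 307--358.

\bibitem[Moscarini et~al.(1998)Moscarini, Ottaviani, and Smith]{mos}
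Moscarini, G., M.~Ottaviani, and L.~Smith (1998): ``Social learning in a changing world,'' \emph{Economic Theory}, 11, 657--665.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973): ``On logarithmic concave measures and functions,'' \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.

\bibitem[Rosenberg and Vieille(2019)]{rv}
Rosenberg, D. and N.~Vieille (2019): ``On the efficiency of social learning,'' \emph{Econometrica}, 87, 2141--2168.

\bibitem[Smith and S{\o}rensen(2000)]{ss}
Smith, L. and P.~S{\o}rensen (2000): ``Pathological outcomes of observational learning,'' \emph{Econometrica}, 68, 371--398.

\bibitem[Stam(1959)]{stam}
Stam, A.~J. (1959): ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, 2, 101--112.

\end{thebibliography}

\end{document}
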